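# The Domain of Attraction of the Barometer-Aided Riccati Attitude Observer at Low Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertial measurement unit (IMU), a magnetometer and a barometer can determine the attitude of a maneuvering vehicle without a velocity sensor. The natural estimator is a Riccati observer on $\mathrm{SO}(3)\times\mathbb R^2$, that is, a multiplicative extended Kalman filter. It is known to converge only from a neighborhood of unspecified size.

This paper analyzes the unmodified observer under large errors when its attitude process weight is small. Measurements are exact, speed and acceleration are bounded, and the acceleration is uniformly continuous and persistently exciting in the horizontal plane. Let $\sigma$ be the worst-direction root-mean-square acceleration passed by the altitude loop, and let $\kappa$ be the cosine of the magnetic dip. If $\sigma\le g\kappa/\sqrt2$, which tuning can always achieve, and the magnetometer is weighted heavily, the observer converges from almost every state in any prescribed compact set. For statistically stationary flights this holds whenever $\sigma<\sqrt2\,g\kappa$, for all magnetometer weights but at most one, and the constant $\sqrt2$ is optimal.

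For a heavy magnetometer weight and a small initial attitude covariance, we also find the exact worst-case radius of attraction. It does not depend on the excitation level and vanishes at $\sigma=2\sqrt2\,g\kappa$. Finally, every fixed tuning, at low gain or not, locks onto a false attitude on some persistently exciting periodic flight.

## I. Introduction

An accelerometer indicates the vertical only while its carrier does not accelerate. Complementary filters on $\mathrm{SO}(3)$ [3] therefore lose accuracy during maneuvers. A velocity measurement repairs this defect and permits almost-global convergence [4], but it is often unavailable.

Nyoba Tchonkeu, Berkane and Hamel [1], [2] showed that a barometer can be used instead, and proposed two observers. The first estimates the gravity direction as an unconstrained vector and is almost globally stable when the specific force is exciting in three dimensions. The second is a one-stage observer in the Riccati framework of Hamel and Samson [5]. It requires only horizontal excitation and converges faster in their tests, but its guarantee is local. The authors describe this as a tradeoff, although the one-stage observer recovers from very large errors in their simulations.

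The same gap appears elsewhere. Riccati observers for coupled velocity measurements [6] and for scalar attitude measurements [8] have local proofs, and their behavior under large errors is examined numerically. The stability theorem for the invariant extended Kalman filter [7] is also local. Melis *et al.* [9] obtain almost-global results and explicit regions of attraction for scalar measurements, but for a different, constant-gain filter with algebraic outputs.

This paper treats the one-stage observer of [1] as it stands. Its analysis rests on the fact that, at bounded speed, the specific force averages to minus gravity. The mean of the barometric residual then pulls the estimate toward the true vertical, while its fluctuations can pull the estimate toward a mirror image. We determine which effect prevails when the attitude process weight is small, the regime of an accurate gyroscope.

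Under exact measurements and Assumption 1 below, suitable weights make the observer almost globally convergent, in the sense of Definition 1 (Theorem 1). Theorem 2 gives a radius of attraction in closed form for a heavily weighted magnetometer and a small initial attitude covariance. Theorem 3 gives the acceleration threshold for almost-global convergence on stationary flights. Theorem 4 shows that this radius and this threshold are optimal, and that no tuning serves all flights.

Several tools are classical. The study of an extended Kalman filter through an averaged equation, including its possible false limits, goes back to Ljung [10]; see [13] for deterministic averaging. The covariance factorization is that of two-stage Kalman filtering [11], [12]. The principle that descent methods avoid strict saddles is familiar in optimization [14], and we implement it by the standard invariant-cone method. The contribution is the global analysis of the barometric problem, its sharp constants, and their transfer to the full time-varying observer.

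Section II collects notation and Section III states the problem. Section IV presents the results, Section V evaluates them on examples, and Section VI concludes. Proofs are given in the appendices.

## II. Preliminary Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathcal S^+(n)$ for the positive definite matrices. We set $a^\times b=a\times b$, and $\Pi_n=I-nn^\top$ for a unit vector $n$. The rotation angle of $X\in\mathrm{SO}(3)$ is $\theta(X)\in[0,\pi]$. Gradients on $\mathrm{SO}(3)$ are defined by $\xi^\top\nabla J(X)=\frac{d}{ds}J(\exp(s\xi^\times)X)|_{s=0}$. The letters $c,C$ denote positive constants that may change from line to line.

If $0\le\Sigma\le\sigma^2I$, then $\Sigma-\frac{\sigma^2}{2}I$ has operator norm at most $\sigma^2/2$. Hence

$$a^\top\Sigma b\ge-\tfrac{\sigma^2}{2}\big(|a||b|-a^\top b\big).\tag{1}$$

Let $e$ be the downward unit vector and $m$ the unit magnetic direction in the inertial frame, and put $\kappa=|m\times e|$. If $Xm\ne-m$, then

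$$X=\exp(\alpha n^\times)\exp(\phi m^\times),\qquad n\perp m,\quad |n|=1,\tag{2}$$

where the *swing* $\alpha$ is the angle between $Xm$ and $m$, and $\phi\in[-\pi,\pi]$ is the *twist*. One has $\max(\alpha,|\phi|)\le\theta(X)\le\alpha+|\phi|$. Along $\dot X=\Omega^\times X$,

$$\dot\phi=\frac{\Omega^\top(m+Xm)}{1+\cos\alpha},\tag{3}$$

as is seen by taking $\Omega=m$, $Xm$ and $n$.

We use three standard facts.

- **F1.** Solutions of the continuous Riccati equation (CRE) are monotone in the process weight. For a constant observable pair and positive definite weights, they converge exponentially, locally uniformly in the data, to the stabilizing solution, which depends smoothly on the weights.
- **F2.** For an observable periodic pair and positive definite weights, the CRE has a positive definite periodic solution with exponentially stable closed loop [15].
- **F3 (Chevalley).** A polynomial function on a complex algebraic set takes either finitely many values or all but finitely many.

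## III. Problem Description

The attitude $R$, inertial velocity $v$ and vertical position $h$ satisfy

$$\dot h=e^\top v,\qquad \dot v=Ra+ge,\qquad \dot R=R\omega^\times.\tag{4}$$

The signals $a$, $\omega$, $h$ and $m_{\mathcal B}=R^\top m$ are measured without noise or bias. The one-stage observer of [1] is

$$\begin{aligned}
&\dot{\hat h}=\hat v_h+\delta_1,\qquad \dot{\hat v}_h=g+e^\top\hat Ra+\delta_2,\qquad \dot{\hat R}=\hat R\omega^\times+\delta_3^\times\hat R,\\
&(\delta_1,\delta_2,\delta_3)=P\mathsf C^\top Q^{-1}\big(h-\hat h,\;m-\hat Rm_{\mathcal B}\big),\\
&\dot P=\mathsf AP+P\mathsf A^\top-P\mathsf C^\top Q^{-1}\mathsf CP+S,
\end{aligned}\tag{5}$$

with

$$\mathsf A=\begin{bmatrix}0&1&0\\0&0&-e^\top(\hat Ra)^\times\\0&0&0\end{bmatrix},\qquad \mathsf C=\begin{bmatrix}1&0&0\\0&0&-m^\times\end{bmatrix}.$$

We take positive weights $Q=\operatorname{diag}(q_b,q_mI_3)$ and $S=\operatorname{diag}(s_1,s_2,s_3I_3)$, and set

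$$\omega_0=(s_2/q_b)^{1/4},\qquad k=\frac{s_2}{g^2q_m},\qquad \varepsilon=g\sqrt{s_3/s_2}.\tag{6}$$

These are the bandwidth of the altitude loop, the magnetometer weight and the attitude gain. The vertical weights $q_b,s_1,s_2$ are fixed first, then $k$, then $\varepsilon$. In particular, the meaning of "small $\varepsilon$" may depend on $k$.

**Assumption 1.** One has $\kappa>0$ and $V:=\sup|v|<\infty$. The acceleration $\dot v$ is bounded and uniformly continuous. There are $\bar\delta,\bar\mu>0$ such that

$$\int_t^{t+\bar\delta}(\xi^\top\dot v)^2ds\ge\bar\mu\quad\text{for all }t\ge0\text{ and all unit }\xi\perp e.\tag{7}$$

Condition (7) is the horizontal excitation condition of [1, Lemma 2].

Let $u$ be the response to $\dot v$, from rest, of the filter

$$\Lambda(s)=\frac{\omega_0^2}{s^2+ls+\omega_0^2},\qquad l=\sqrt{2\omega_0^2+s_1/q_b}.$$

The *acceleration level* $\sigma$ of the flight is defined by

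$$\sigma^2=\limsup_{T\to\infty}\ \sup_{t\ge0}\ \lambda_{\max}\Big(\frac1T\int_t^{t+T}uu^\top ds\Big).\tag{8}$$

The flight is *stationary* if the matrix in (8) tends to a constant as $T\to\infty$, uniformly in $t$. This holds whenever $\dot v$ is almost periodic.

The errors are $X=\hat RR^\top$ and $\tilde x=(h-\hat h,\ e^\top v-\hat v_h)$. A solution *converges* if $\theta(X)$ and $\tilde x$ tend to zero exponentially. We parametrize the Riccati matrix as

$$P=\begin{bmatrix}N+\Upsilon\Gamma\Upsilon^\top&\Upsilon\Gamma\\ \Gamma\Upsilon^\top&\Gamma\end{bmatrix},\qquad N\in\mathcal S^+(2),\quad\Gamma\in\mathcal S^+(3).$$

Let $\mathcal K_L$ be the set of states $(X,\tilde x,P)$ for which $|\tilde x|$, $\|P\|$, $\|N^{-1}\|$, $\|\Upsilon\|$ and $\varepsilon\|\Gamma^{-1}\|$ are at most $L$. The attitude error is unrestricted in $\mathcal K_L$. Every compact set of states lies in some $\mathcal K_L$ for all $\varepsilon\le1$.

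**Definition 1.** Given a flight, the vertical weights and $k$, the observer is *almost globally convergent at low gain* if, for every $L$, there is $\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0]$ it converges from Lebesgue-almost every initial state $(X,\tilde x,P)\in\mathcal K_L$.

## IV. Convergence Analysis

Assumption 1 is in force throughout this section.

### A. Reduction to an Averaged System

Put $w=e-u/g$, and define

$$M_T(t)=\frac1T\int_t^{t+T}ww^\top ds,\qquad \mathcal M_\sigma=\{ee^\top+\Sigma:\ 0\le\Sigma\le(\sigma/g)^2I\}.$$

**Lemma 1.**

*(a) There is $\mu_0>0$ such that $M_T(t)\ge\mu_0I$ for all $t$ and all large $T$.*

*(b) The distance from $M_T(t)$ to $\mathcal M_\sigma$ tends to zero as $T\to\infty$, uniformly in $t$.*

*(c) The level $\sigma$ is at most the value given by (8) with $\dot v$ in place of $u$. Moreover, $\sigma\le\omega_0V/\sqrt2$.*

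*Proof:* See Appendix A.

Multiplying $P,Q,S$ by a common factor leaves the gain unchanged. Using this and a change of length unit, we take $g=s_2=1$ in the rest of this subsection and in the appendices.

Let $b_1,b_2$ be the canonical basis of $\mathbb R^2$, and define

$$\begin{gathered}A_0=b_1b_2^\top,\qquad A_N=A_0-\omega_0^4Nb_1b_1^\top,\qquad f=\dot v-e,\qquad d=X^\top e-e,\\ \mu=Xm\times m,\qquad \chi=\omega_0^2\Upsilon^\top b_1,\qquad Y=\varepsilon\Gamma^{-1}.\end{gathered}$$

Multiply the CRE on the left by $\left[\begin{smallmatrix}I&-\Upsilon\\0&I\end{smallmatrix}\right]$ and on the right by its transpose. Then (4)–(5) become

$$\begin{aligned}
\dot X&=\delta_3^\times X,\qquad \delta_3=\Gamma\big(\omega_0^2\,b_1^\top\tilde x\,\chi+k\mu\big),\\
\dot\Gamma&=\varepsilon^2I-\Gamma(\chi\chi^\top+k\Pi_m)\Gamma,\\
\dot{\tilde x}&=A_N\tilde x-b_2f^\top d-\Upsilon\delta_3,\\
\dot\Upsilon&=A_N\Upsilon-b_2f^\top(e^\times X)^\top-\varepsilon\Upsilon Y,\\
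\dot N&=A_0N+NA_0^\top-\omega_0^4Nb_1b_1^\top N+\operatorname{diag}(s_1,1)+\varepsilon^2\Upsilon\Upsilon^\top.
\end{aligned}\tag{9}$$

Let $N_\infty$ be the stabilizing equilibrium of the last equation at $\varepsilon=0$, and put $A_\infty=A_{N_\infty}$. Solving for $N_\infty$ gives $\omega_0^2b_1^\top(sI-A_\infty)^{-1}b_2=\Lambda(s)$. Hence $\dot Z=A_\infty Z-b_2f^\top$ has a bounded solution with $\omega_0^2Z^\top b_1=w$. We split the state into a slow part and a fast part:

$$z=(X,Y),\qquad \eta=\big(\tilde x-Zd,\ \Upsilon-Z(e^\times X)^\top,\ N-N_\infty\big).\tag{10}$$

**Lemma 2.** *Fix $k$ and $L$. There is $C$ such that, for small $\varepsilon$, every solution from $\mathcal K_L$ is complete and satisfies*

$$C^{-1}I\le Y\le CI,\qquad |\eta|\le C\varepsilon\tag{11}$$

*from some time $t_0$ on. If also $\|\Gamma(0)\|\le L\varepsilon$, one can take $t_0=O(\ln\varepsilon^{-1})$, and $z$ varies by $O(\varepsilon\ln\varepsilon^{-1})$ on $[0,t_0]$.*

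*Proof:* See Appendix B.

For a symmetric matrix $M$, define

$$J_0=\tfrac12d^\top Md,\qquad J=J_0+k(1-m^\top Xm),\qquad H=(e^\times X)M(e^\times X)^\top.\tag{12}$$

Primes on state variables denote derivatives in the slow time $\tau=\varepsilon t$. The averaged system $z'=\mathcal F(z,M)$ is

$$X'=-(Y^{-1}\nabla J)^\times X,\qquad Y'=H+k\Pi_m-Y^2.\tag{13}$$

**Lemma 3.** *Fix $k$, $L$, and a window length $T$ exceeding a constant independent of $k$ and $L$. Put $M_j=M_T(jT)$. For small $\varepsilon$, the following hold for solutions from $\mathcal K_L$ after the time $t_0$.*

*(a) The samples $z(jT)$, joined by geodesic arcs, solve $z'=\mathcal F(z,M)+O(\varepsilon)$, with $M=M_j$ on the $j$th arc.*

*(b) There is $\rho>0$, independent of $T$ and $\varepsilon$, with the following property. If $\theta(X)\le\rho$ at a sampling time, then $\theta(X)<1$ afterwards and the solution converges.*

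*(c) Let $\mathcal Z\subset\mathrm{SO}(3)\times\mathcal S^+(3)$ be a fixed compact set that is convex in some coordinates, one of which may be an unwrapped angle. Let $\mathcal Q$ be a fixed symmetric bilinear form such that $\mathcal Q(\xi,\xi)$ is positive for some $\xi$ and bounded above on $\mathcal Z-\mathcal Z$. Suppose that, for all $z\in\mathcal Z$ and all $j$,*

$$\mathcal Q(\xi,\xi)\ge0\ \Longrightarrow\ \mathcal Q\big(\xi,\partial_z\mathcal F(z,M_j)\xi\big)\ge c|\xi|^2.\tag{14}$$

*Then the initial states whose samples eventually remain in $\mathcal Z$ form a null set.*

*Proof:* See Appendix C.

The observer thus descends a least-squares cost in a moving metric. For a general flight the cost also moves, so it cannot serve as a Lyapunov function.

### B. Arbitrary Flights

**Theorem 1.** *Suppose that Assumption 1 holds and $\sigma\le g\kappa/\sqrt2$. The latter is true whenever $\omega_0V\le g\kappa$. Then, for every sufficiently large $k$, observer (5) is almost globally convergent at low gain.*

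*Proof:* See Appendix D.

The designer chooses $\omega_0$, so Theorem 1 applies to every flight satisfying Assumption 1, however large its acceleration. The one-stage architecture is therefore not inherently local.

Larger acceleration levels still leave a guaranteed ball. For $\sigma\le2\sqrt2\,g\kappa$, define

$$\vartheta^\star(\sigma)=2\arccos\frac{\sqrt{1+\sigma^2/(g\kappa)^2}-1}{2}.\tag{15}$$

**Theorem 2.** *Suppose that Assumption 1 holds, $\sigma<2\sqrt2\,g\kappa$ and $\vartheta<\vartheta^\star(\sigma)$. Fix $\tilde x(0)$, $N_0\in\mathcal S^+(2)$ and $p_0>0$, and take $P(0)=\operatorname{diag}(N_0,\varepsilon p_0I_3)$. For all large $k$ and then all small $\varepsilon$, every solution with $\theta(X(0))\le\vartheta$ converges.*

*Proof:* See Appendix D.

The constants $\bar\delta,\bar\mu$ affect how $k$ and $\varepsilon$ must be chosen, but they do not affect the radius.

### C. Stationary Flights

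For a stationary flight, $M_T(t)$ tends uniformly to a positive definite matrix $\bar M\in\mathcal M_\sigma$. Convergence is then decided by the critical points of one function.

**Lemma 4.** *Let $M\in\mathcal M_\sigma$ be positive definite.*

*(a) If $\sigma<\sqrt2\,g\kappa$, then for every $k>0$ the Hessian of $J$ has a negative eigenvalue at each critical point other than $I$.*

*(b) The function $J$ has finitely many critical points for every $k>0$, with at most one exception. There is no exception if $M$ has simple eigenvalues.*

*Proof:* See Appendix E.

**Theorem 3.** *Suppose that Assumption 1 holds, the flight is stationary, and $\sigma<\sqrt2\,g\kappa$. Then observer (5) is almost globally convergent at low gain for every $k>0$, with at most one exception. There is no exception if $\bar M$ has simple eigenvalues.*

*Proof:* See Appendix F.

### D. False Locks

**Theorem 4.** *Fix the vertical weights, $\kappa>0$ and $\sigma>0$. In each of (a)–(c), there is a periodic flight that satisfies Assumption 1, has level at most $\sigma$, and has the stated property for all large $k$ and then all small $\varepsilon$. The constant $L$ is independent of $k$ and $\varepsilon$.*

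*(a) If $\sigma>\sqrt2\,g\kappa$, all solutions from a nonempty open subset of $\mathcal K_L$ satisfy $\theta(X)\ge\pi/2$ forever.*

*(b) If $\sigma<2\sqrt2\,g\kappa$ and $\vartheta^\star(\sigma)<\vartheta<\pi$, some solution initialized as in Theorem 2, with $\theta(X(0))\le\vartheta$, does not converge.*

*(c) If $\sigma\ge2\sqrt2\,g\kappa$ and $0<\vartheta<1$, all solutions from a nonempty open subset of $\mathcal K_L$ satisfy $\vartheta/2\le\theta(X)\le2\vartheta$ forever.*

*The last statement requires no assumption on the gain.*

*(d) For any positive definite $Q$ and $S$, there is a periodic flight satisfying Assumption 1 on which the error system has an exponentially stable periodic solution with $X(t)\ne I$ for all $t$.*

*Proof:* See Appendix G.

Parts (a) and (b) show that the constants in Theorems 3 and 2 cannot be improved. The failures are not caused by a lack of information. The proof of Lemma 1(a), applied to $Ra$, shows that Assumption 1 implies the three-dimensional excitation condition of the two-stage observer in [1].

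## V. Illustrative Examples

Formula (15) gives the following radii.

| $\sigma/(g\kappa)$ | $1/\sqrt2$ | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | $2\sqrt2$ |
|---|---|---|---|---|---|---|
| $\vartheta^\star$ | $167^\circ$ | $156^\circ$ | $137^\circ$ | $120^\circ$ | $104^\circ$ | $0^\circ$ |

The flight simulated in [1] has $\dot v=(-\cos t,\,-\sin2t,\,5\sqrt3\sin2t)$ and $\kappa=1/\sqrt2$. Lemma 1(c) gives $\sigma\le\sqrt{38}\approx6.2\ \mathrm{m/s^2}$, which is below $\sqrt2\,g\kappa\approx9.8\ \mathrm{m/s^2}$. Theorem 3 therefore covers this flight for all vertical weights. It does not certify the particular value of $s_3$ used in [1], because we do not compute $\varepsilon_0$.

At a dip of $70^\circ$, the threshold is only about $4.7\ \mathrm{m/s^2}$. The flights that produce a false lock just above it are nearly pure oscillations along magnetic east. At a dip of $60^\circ$ and speeds up to $20\ \mathrm{m/s}$, the bandwidth condition of Theorem 1 is met by $\omega_0\le0.24\ \mathrm{rad/s}$.

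## VI. Conclusion

At low gain, the guarantees available for the barometer-aided Riccati observer are governed by the ratio $\sigma/(g\kappa)$. Under Assumption 1, suitable weights give almost-global convergence on any flight. We obtained the optimal threshold for stationary flights and, with a heavily weighted magnetometer and a small initial attitude covariance, the optimal radius of attraction for arbitrary flights.

For nonstationary flights, the best constant in Theorem 1 lies between $1/\sqrt2$ and $\sqrt2$ and is not determined here. Explicit bounds on $k$ and $\varepsilon$, and the effect of bias states, also remain open.

## Appendix A: Proof of Lemma 1

(a) It suffices to find one $T$ with $\inf_t\lambda_{\min}M_T(t)>0$. If there is none, there are times $t_n$ and unit vectors $\xi_n\to\xi$ with $\int_{t_n}^{t_n+n}(\xi_n^\top w)^2\to0$. By the Arzelà–Ascoli theorem, we may assume that $\dot v(t_n+\cdot)\to a_\infty$ and $w(t_n+\cdot)\to w_\infty$ locally uniformly. Then $\xi^\top w_\infty\equiv0$.

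Passing to the limit, in distributions, in $\ddot w+l\dot w+\omega_0^2w=\omega_0^2(e-\dot v)$ gives $\xi^\top a_\infty\equiv\xi^\top e$. Since $a_\infty$ has a bounded primitive, $\xi^\top e=0$. Then $\xi^\top a_\infty\equiv0$ contradicts (7).

(b) The signal $u$ has a bounded primitive, so its window means are $O(1/T)$. Expand $ww^\top$ and use (8).

(c) One has $|\Lambda(i\varpi)|^2\le\omega_0^4/(\omega_0^4+\varpi^4)$. Thus $\Lambda(s)$ and $s\Lambda(s)$ have $L^2$ gains at most $1$ and $\omega_0/\sqrt2$. On any window, $u$ is the response of the first to $\dot v$, and of the second to $v$, up to a free response with uniformly bounded $L^2$ norm. ∎

## Appendix B: Proof of Lemma 2

The matrix $\mathsf A$ is bounded, and the equation of $\tilde x$ is affine in $\tilde x$. Hence solutions are complete and $P$ stays positive definite.

*Step 1: bounds on $Y$, $N$ and $\Upsilon$.* Suppose that $\|\Upsilon\|\le B$ on an initial interval, with $\varepsilon B$ small. The equation $\dot Y=\varepsilon(\chi\chi^\top+k\Pi_m-Y^2)$ gives $Y\le C_BI$ there. By F1, $N$ lies between the solutions of two constant CREs whose process weights differ by $\varepsilon^2B^2I$. Therefore

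$$\|N-N_\infty\|\le C\big(\exp(-ct)+\varepsilon^2B^2\big).$$

It follows that $A_N$ generates an exponentially stable evolution, with constants independent of $B$. By (9), $\|\Upsilon\|\le C(1+\varepsilon BC_B)$. Taking $B=3C$ and then $\varepsilon$ small shows that these bounds hold for all time.

*Step 2: bounds on $\tilde x$ and $\eta$.* Put $\gamma=\operatorname{tr}\Gamma$ and $D=|\Gamma\chi|^2+k\|\Gamma\Pi_m\|^2$. Then

$$\dot\gamma=3\varepsilon^2-D,\qquad \|\dot\Gamma\|\le2\varepsilon^2+D,\qquad |\delta_3|\le C\sqrt D\,(1+|\tilde x|).$$

We work on the maximal interval where $\gamma\le\gamma(0)+1$. There $\int_s^tD\le C+3\varepsilon^2(t-s)$. In a Lyapunov norm $|\cdot|_*$ for $A_\infty$, Young's inequality gives

$$\tfrac d{dt}|\tilde x|_*\le\big(-c+C\exp(-ct)+CD\big)|\tilde x|_*+C(1+D).$$

By Gronwall's lemma, $|\tilde x|\le C$, and so $|\delta_3|\le C\sqrt D$.

Each of the first two components of $\eta$ obeys a linear equation with matrix $A_\infty$ and forcing $O(\exp(-ct)+\varepsilon+|\delta_3|)$. Together with Step 1, this gives, for $s\le t$,

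$$|\eta(t)|\le C\Big(\exp(-c(t-s))+\varepsilon+\int_s^t\exp(-c(t-r))\sqrt{D(r)}\,dr\Big).\tag{16}$$

*Step 3: decay of $\Gamma$.* Let $\mathcal D=\int_s^{s+T_1}D$, with $T_1\ge1$. On this window $X$ varies by $O(\sqrt{T_1\mathcal D})$, and $\chi=e\times Xw+O(|\eta|)$. By (16), the window mean of $\chi\chi^\top+k\Pi_m$ equals

$$H\big(X(s),M_{T_1}(s)\big)+k\Pi_m+O\big(T_1^{-1}+\varepsilon+\sqrt{T_1\mathcal D}\big).$$

The first two terms dominate $\mu_0\Pi_e+k\Pi_m$, which is positive definite because $\kappa>0$. Fix $T_1$ large and then $\mathcal D_0$ small. If $\mathcal D\le\mathcal D_0$, the mean is at least $cI$. Since $\Gamma$ varies by $O(\mathcal D+\varepsilon^2)$ on the window, the triangle inequality in $L^2$ then gives $\gamma(s)\le C(\sqrt{\mathcal D}+\varepsilon^2)$. In all cases, therefore,

$$\gamma(s+T_1)\le\gamma(s)+C\varepsilon^2-\min\{\mathcal D_0,\,c\gamma(s)^2\}.$$

Consequently $\gamma\le\gamma(0)+C\varepsilon$, so the interval of Step 2 is unbounded. The same inequality shows that eventually $\gamma\le C\varepsilon$. From then on $\sqrt D=O(\varepsilon)$, and (16) yields (11) after a further time $O(\ln\varepsilon^{-1})$.

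If $\gamma(0)=O(\varepsilon)$, then $\gamma$ and $\dot z$ are $O(\varepsilon)$ from the start. This proves the last claim. ∎

## Appendix C: Proof of Lemma 3

In the variables (10), system (9) reads

$$\dot z=\varepsilon F_1(t,z,\eta),\qquad \dot\eta=F_2(t,z,\eta,\varepsilon).$$

Both functions are smooth in $(z,\eta,\varepsilon)$, with derivatives bounded on compact sets uniformly in $t$.

At $\eta=0$ one has $\chi=e\times Xw=-\nabla(w^\top d)$ and $\omega_0^2b_1^\top\tilde x=w^\top d$. Also $\mu=\nabla(m^\top Xm)$. Hence $F_1(t,z,0)=\mathcal F(z,ww^\top)$, and $\mathcal F$ is affine in $M$.

Next, $F_2(t,z,0,0)=0$, and $\partial_\eta F_2(t,z,0,0)$ is independent of $k$ and $Y$. It is block triangular, with constant Hurwitz diagonal blocks and bounded off-diagonal blocks. For large $T$, its transition matrix over a time $T$ has operator norm at most $1/4$.

Put $\Delta=\varepsilon T$. By smooth dependence on parameters, the map from time $jT$ to time $(j+1)T$ has, in local coordinates, the form

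$$z^+=z+\Delta\big[\mathcal F(z,M_j)+r_j(z,\eta,\varepsilon)\big],\qquad \eta^+=n_j(z,\eta,\varepsilon).\tag{17}$$

The functions $r_j,n_j$ are bounded in $C^2$ uniformly in $j$, and vanish at $(\eta,\varepsilon)=(0,0)$. On $|\eta|\le C\varepsilon$ it follows that

$$r_j,\ \partial_zr_j,\ \partial_zn_j=O(\varepsilon),\qquad \partial_\eta r_j=O(1),\qquad \|\partial_\eta n_j\|_{\rm op}\le\tfrac12.\tag{18}$$

This proves (a).

(b) Write $X=\exp(\lambda^\times)$, and let $\eta_1$ be the first component of $\eta$. The set $\{\lambda=0,\ \eta_1=0\}$ is invariant for every $\varepsilon$. Put $G_j=H(I,M_j)+k\Pi_m$, so that $\nabla J=G_j\lambda+O(|\lambda|^2)$. The mean value theorem and (18) give

$$\begin{aligned}
\lambda^+&=\lambda-\Delta Y^{-1}G_j\lambda+\Delta\,O(|\lambda|^2+\varepsilon|\lambda|+|\eta_1|),\\
Y^+&=Y+\Delta(G_j-Y^2)+\Delta\,O(|\lambda|+\varepsilon),\\
|\eta_1^+|&\le\tfrac12|\eta_1|+O(\varepsilon|\lambda|).
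\end{aligned}$$

The leading change in $\lambda^\top Y\lambda$ is $-\Delta\lambda^\top(G_j+Y^2)\lambda$. Thus $U=(\lambda^\top Y\lambda)^{1/2}$ satisfies $U^+\le(1-c\Delta)U+C\Delta|\eta_1|$ for $\lambda$ in a ball. The radius of this ball depends only on (11) and on bounds for $\mathcal F$, and so is independent of $T$ and $\varepsilon$.

For small $\varepsilon$, the quantity $U+\sqrt\varepsilon\,|\eta_1|$ therefore contracts by the factor $1-c\Delta/2$. Gronwall's lemma controls the errors between samples. This proves (b).

(c) Take two solutions whose samples lie in $\mathcal Z\times\{|\eta|\le C\varepsilon\}$ for all $j\ge j_0$. Let $\xi$ and $\zeta$ be the differences of their slow and fast parts. If $\mathcal Q(\xi,\xi)\ge0$, then convexity, (14), (17) and (18) give

$$\mathcal Q(\xi^+,\xi^+)\ge\mathcal Q(\xi,\xi)+c\Delta|\xi|^2-C\Delta|\zeta|^2,\qquad |\zeta^+|^2\le\tfrac12|\zeta|^2+C\varepsilon^2|\xi|^2.$$

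For small $\varepsilon$, the quantity $\mathcal Q(\xi,\xi)-|\zeta|^2$ thus grows geometrically once it is positive. It is bounded above, so it is nonpositive at $j_0$.

The closed set of such states at time $j_0T$ therefore meets each line parallel to a fixed positive direction of $\mathcal Q$ at most once. It is null by Fubini's theorem. The flow from time $0$ to time $j_0T$ is a diffeomorphism onto its image, so the preimage is also null. A union over $j_0$ completes the proof. ∎

## Appendix D: Proofs of Theorems 1 and 2

We work with the interpolated solutions of Lemma 3(a), with $\tau=0$ at their first sample. The parameters are chosen in the order $T$, $k\ge1$, $\varepsilon$. Constants are independent of $k$, except those in $O(\varepsilon)$.

*Step 1: structure of $Y$.* Let $y$ solve $y'=k-y^2$. For Theorem 1, take $y\equiv\sqrt k$. For Theorem 2, take $y(0)=1/p_0\le\sqrt k$, so that $Y(0)-y(0)I\to0$ as $\varepsilon\to0$ by Lemma 2.

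Put $E=(Y-yI)\Pi_m$, $\Theta=(k/y)E$ and $\delta=m^\top Ym$. By (13),

$$E'=H\Pi_m-(Y+yI)E+O(\varepsilon).$$

Since $H+k\Pi_m\ge\mu_0\Pi_e+\Pi_m>0$, we obtain, in the sense of Dini derivatives,

$$\|E\|'\le C-y\|E\|,\qquad \lambda_{\min}(Y)'\ge c-\lambda_{\min}(Y)^2,\qquad \delta'\le C-\delta^2.$$

Also $(y/k)'=1-y\,(y/k)$. Comparison gives

$$\|\Theta\|\le C,\qquad \|Y^{-1}\|\le C,\qquad C^{-1}\le\delta\le C.\tag{19}$$

For Theorem 2 these bounds hold for all $\tau\ge0$. For Theorem 1 they hold eventually, with $C$ independent of $L$.

The identity $Y(k/y)\mu=k\mu+\Theta\mu$ shows that $X'=\Omega^\times X$, where

$$\Omega=\frac ky\mu+\Omega_1+O(\varepsilon),\qquad \Omega_1=-Y^{-1}(\nabla J_0+\Theta\mu).\tag{20}$$

Moreover, $Ym=\delta m+E^\top m$ gives $Y^{-1}m=m/\delta+O(k^{-1/2})$.

By (3), the first term of $\Omega$ does not change the twist. Define $\Psi(\phi)=J_0(\exp(\phi m^\times))$, and write $\Psi_\phi$ for its derivative. Then

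$$\begin{aligned}
\alpha'&\le-\sqrt k\sin\alpha+C\theta(X)+O(\varepsilon),\\
\phi'&=-\Psi_\phi/\delta+O\big(\alpha+k^{-1/2}\theta(X)\big)+O(\varepsilon),
\end{aligned}\tag{21}$$

where the second relation is uniform on $\alpha\le\alpha_0$ for each $\alpha_0<\pi$.

*Step 2: the twist cost.* Write $\exp(-\phi m^\times)e=(m^\top e)m+\kappa\,\mathbf n(\phi)$ and $\mathbf t=\partial_\phi\mathbf n$. Then $\mathbf n,\mathbf t$ are orthonormal, $\partial_\phi\mathbf t=-\mathbf n$, and

$$d=\kappa\big[(1-\cos\phi)\mathbf n+\sin\phi\,\mathbf t\big]=2\kappa\sin\tfrac\phi2\;\mathbf t(\tfrac\phi2),\qquad \Pi_me=\kappa(\cos\phi\,\mathbf n-\sin\phi\,\mathbf t).$$

For $M=ee^\top+\Sigma\in\mathcal M_\sigma$ and $0\le\phi\le\pi$, inequality (1) gives

$$\begin{aligned}
\Psi_\phi&=\kappa^4\sin\phi\,(1-\cos\phi)+\kappa\,\mathbf t^\top\Sigma d\\
&\ge\kappa^2\sin\tfrac\phi2\,\big(1-\cos\tfrac\phi2\big)\Big[4\kappa^2\cos\tfrac\phi2\big(1+\cos\tfrac\phi2\big)-\sigma^2\Big].
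\end{aligned}\tag{22}$$

The bracket is positive exactly when $\phi<\vartheta^\star(\sigma)$. Near zero, $M_j\ge\mu_0I$ gives $\Psi_\phi\ge\mu_0\kappa^2\phi-C\phi^2$. Negative twists are treated in the same way. By Lemma 1(b), for each $\vartheta_1<\vartheta^\star$ and all large $T$, we have $\operatorname{sign}(\phi)\Psi_\phi\ge c|\phi|$ on $|\phi|\le\vartheta_1$ for every $M_j$.

*Step 3: proof of Theorem 2.* Fix $\vartheta_0<\vartheta_1<\vartheta^\star$ and $0<\alpha_0<\pi$. For large $k$, the set $\alpha\le\alpha_0$ is invariant by (21). On its part $|\phi|\le\vartheta_1$, the function $U=|\phi|+k^{-1/4}\alpha$ satisfies

$$U'\le-(c-Ck^{-1/4})|\phi|-(ck^{1/4}-C)\alpha+O(\varepsilon)\le-\tfrac c2U+O(\varepsilon).$$

Suppose that $\alpha\le\alpha_0$ and $|\phi|\le\vartheta_0$ at a time after which (19) holds. Then $U$ stays below $\vartheta_1$ and eventually becomes $O(\varepsilon)$. The solution converges by Lemma 3(b). Taking $\alpha_0,\vartheta_0>\vartheta$ and using the last statement of Lemma 2 proves Theorem 2.

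*Step 4: location of the nonconvergent solutions.* Now let $\sigma^2\le\kappa^2/2$ and $y\equiv\sqrt k$. Fix a small $\rho_1>0$. For large $k$, (21) gives $\alpha'\le-1$ on $[\rho_1,\pi-\rho_1]$. Since $4\cdot\frac18\cdot\frac98>\frac12$, Step 3 applies with $\vartheta_0=2\arccos\frac18$. Every nonconvergent solution therefore eventually remains in one of the sets

$$\mathcal Z_1=\{\alpha\ge\pi-\rho_1\},\qquad \mathcal Z_2=\{\alpha\le\rho_1,\ |\cos\tfrac\phi2|\le\tfrac18\},$$

in which we also impose the bounds (19) on $\Theta$ and $\delta$. It remains to verify (14) on each set.

Use the coordinates $\phi$, $\ell=\ln\delta$, $q=\Pi_mXm$ and $\Theta$. On $\mathcal Z_2$, take $\phi\in(0,2\pi)$. On $\mathcal Z_1$, define an unwrapped $\phi$ by $X=\exp(\tilde\alpha n^\times)X_0\exp(\phi m^\times)$, where $X_0$ is fixed with $X_0m=-m$, $n\perp m$ and $\tilde\alpha=\pi-\alpha$. The term $\sqrt k\mu$ leaves this $\phi$ unchanged as well. Both sets are convex in these coordinates.

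With $\nu=k^{-1/2}$, one has

$$Y=\nu^{-1}\Pi_m+\delta mm^\top+\nu(\Theta+\Theta^\top mm^\top).$$

Thus $Y^{-1}$ extends smoothly to $\nu=0$, where it equals $mm^\top/\delta$. In (13), the rates $\phi'$ and $\ell'$ are then smooth up to $\nu=0$, while

$$\nu q'=\pm\sqrt{1-|q|^2}\,q+O(\nu),\qquad \nu\Theta'=H\Pi_m-(I+\Pi_m)\Theta+O(\nu).\tag{23}$$

The remainders are $O(\nu)$ in $C^1$. The sign is positive on $\mathcal Z_1$ and negative on $\mathcal Z_2$.

*Step 5: the set $\mathcal Z_1$.* Take $\mathcal Q(\xi,\xi)=|\xi_q|^2-\xi_\phi^2-\xi_\ell^2-c_1\|\xi_\Theta\|^2$. By (23),

$$\nu\,\mathcal Q(\xi,\partial_z\mathcal F\xi)\ge\tfrac12|\xi_q|^2+c_1\|\xi_\Theta\|^2-c_1C\|\xi_\Theta\|(|\xi_q|+|\xi_\phi|)-O(\nu)|\xi|^2.$$

On the cone $\mathcal Q(\xi,\xi)\ge0$ one has $|\xi_\phi|,|\xi_\ell|\le|\xi_q|$. Choosing $c_1$ small and then $\nu$ small gives (14).

*Step 6: the set $\mathcal Z_2$.* At $q=0$ and $\nu=0$, the first two equations are

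$$\phi'=-\Psi_\phi/\delta,\qquad \ell'=G/\delta-\delta,\qquad G=\kappa^2\mathbf t^\top M\mathbf t,$$

and do not involve $\Theta$. Let $\xi_\ell=r\xi_\phi$ with $|r|\le1$. Along the linearization of this planar system,

$$\tfrac12(\xi_\phi^2-\xi_\ell^2)'=\frac{\xi_\phi^2}{\delta}\Big[-\Psi_{\phi\phi}+r(\Psi_\phi-G_\phi)+r^2(G+\delta^2)\Big]\ge\frac{\kappa^2\xi_\phi^2}{\delta}\operatorname{tr}(BM).$$

Here $Bm=0$, and in the basis $(\mathbf n,\mathbf t)$, with $\mathsf c=-\cos\phi$ and $\mathsf s=-\sin\phi$,

$$B=\begin{bmatrix}1+\mathsf c&\frac12\big(r(3+\mathsf c)-\mathsf s\big)\\[2pt] \frac12\big(r(3+\mathsf c)-\mathsf s\big)&r^2-1-r\mathsf s\end{bmatrix}.$$

On $\mathcal Z_2$ one has $|\mathsf s|\le1/4$ and $\mathsf c\ge31/32$. Therefore

$$e^\top Be/\kappa^2=\mathsf c+\mathsf c^2-(1-r^2)\mathsf s^2-r\mathsf s(1+3\mathsf c)\ge0.84.$$

Also $B+1.6I\ge0$, because $3.56\,(r^2+0.35)\ge(2|r|+\frac18)^2$ for $|r|\le1$. Since $B$ has at most one negative eigenvalue, $\operatorname{tr}(B\Sigma)\ge-1.6\sigma^2\ge-0.8\kappa^2$. Hence $\operatorname{tr}(BM)\ge0.04\kappa^2$ on $\mathcal M_\sigma$. A uniform positive bound persists for all $M_j$ when $T$ is large.

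Now take $\mathcal Q(\xi,\xi)=\xi_\phi^2-\xi_\ell^2-\nu\big(c_2|\xi_q|^2+c_1\|\xi_\Theta\|^2\big)$. On its cone $|\xi_\ell|\le|\xi_\phi|$, so the planar estimate and (23) give

$$\begin{aligned}
\mathcal Q(\xi,\partial_z\mathcal F\xi)\ge{}&c\,\xi_\phi^2+\tfrac{c_2}2|\xi_q|^2+c_1\|\xi_\Theta\|^2-C|\xi_\phi||\xi_q|\\
&-c_1C\|\xi_\Theta\|(|\xi_\phi|+|\xi_q|)-O(\rho_1+\nu)|\xi|^2.
\end{aligned}$$

Choose $c_1$ small, then $c_2$ large, then $\rho_1$ small, and finally $\nu$ small. This gives (14). None of these choices depends on $L$, so Lemma 3(c) proves Theorem 1. The sufficient condition $\omega_0V\le g\kappa$ comes from Lemma 1(c). ∎

## Appendix E: Proof of Lemma 4

Put $\zeta=X^\top e$ and $\bar m=X^\top m$. Let $\beta$ and $\beta_0$ be the angles from $m$ to $\zeta$ and to $e$. Differentiation gives

$$X^\top\nabla J=Md\times\zeta-k\,m\times\bar m.\tag{24}$$

Rotating $X$ about the vertical fixes $\zeta$ and moves $\bar m$ on the circle at angle $\beta_0$ from $\zeta$.

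Suppose first that $\zeta=\pm m$. Along this rotation $J$ is constant, while (24) runs once around a circle at nonzero speed. There is thus at most one critical point for each sign. Its Hessian has a direction of zero curvature that is not in its kernel, so it is indefinite.

At any other critical point, (24) forces $\bar m$ into the plane of $m$ and $\zeta$. Consequently

$$Md=\lambda\zeta+\lambda_mm,\qquad \lambda_m=k\,\frac{\sin(\beta\mp\beta_0)}{\sin\beta},\tag{25}$$

for some $\lambda$. With the lower sign, $J$ has a nondegenerate maximum along the vertical rotation.

*Proof of (a).* Suppose that $X\ne I$ is critical with positive semidefinite Hessian. Then (25) holds with the upper sign. Also $d\ne0$, since $d=0$ would give $\bar m=m$ and $X=I$.

Write $M=ee^\top+\Sigma$ and $\Pi_m\zeta=\kappa r\,\mathbf n$, with $r>0$ and $|\mathbf n|=1$. Define

$$\mathbf t=m\times\mathbf n,\quad y=e^\top\mathbf n/\kappa\in[-1,1],\quad W=\tfrac12|d|^2,\quad D=\tfrac12|\Pi_md|^2=\tfrac{\kappa^2}2(1+r^2-2ry).$$

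Since $\zeta^\top d=W=-e^\top d$, we have $\Sigma d=\lambda\zeta+\lambda_mm+We$. Moreover, $\lambda_m\,m^\top d=\lambda_m(\cos\beta-\cos\beta_0)\le0$. Hence

$$0\le d^\top\Sigma d\le W(\lambda-W),\qquad\text{so that}\qquad \lambda\ge W\ge D.$$

We derive three further inequalities.

First, the magnetic term of $J$ is constant along $X\exp(sm^\times)$. The second derivative of $J$ along this curve is $\kappa^2r^2(\mathbf t^\top M\mathbf t-\lambda)$, so $\lambda\le\mathbf t^\top M\mathbf t$. Put $b=\mathbf t^\top d=-\mathbf t^\top e$. Then $b^2=\kappa^2(1-y^2)$ and $\mathbf t^\top\Sigma d=-Wb$. The Cauchy–Schwarz inequality for $\sigma^2I-\Sigma$ gives

$$(\sigma^2-\mathbf t^\top\Sigma\mathbf t)\,2\sigma^2W\ge b^2(\sigma^2+W)^2\ge4b^2\sigma^2W.$$

Thus $\mathbf t^\top M\mathbf t\le\sigma^2-b^2$, and

$$\lambda<\kappa^2(1+y^2).\tag{26}$$

Second, $(\Pi_md)^\top\Sigma d=\kappa^2[\lambda r(r-y)+W(ry-1)]$. By (1), this is at least $-\kappa^2|\Pi_md|(|d|-|\Pi_md|)\ge-\kappa^2(W-D)$. Hence

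$$\lambda r(r-y)+Wry\ge D.\tag{27}$$

Third, $|\Pi_m\Sigma d|^2\le\sigma^2d^\top\Sigma d\le2\kappa^2W(\lambda-W)$. With $\ell=\lambda/W$, this reads

$$\ell^2r^2+3\le2\ell(1-ry).\tag{28}$$

Suppose that $y\le0$. If $r\ge1$, then $\lambda\ge D\ge\kappa^2(1+|y|)$. If $r<1$, then (27) gives

$$\lambda r(r+|y|)\ge(1+r|y|)D\ge(r+|y|)D,$$

so $\lambda\ge D/r\ge\kappa^2(1+|y|)$. Both cases contradict (26).

Suppose that $y>0$, and put $p=ry\le r$. By (28), $\ell\ge3/2$ and $\sqrt3\,r\le1-p$. In particular, $p<2/5$ and $D>0$. Inequality (27) then gives $\lambda(r^2-p/3)\ge D$. Combining this with (26) yields

$$1+r^2-2p<2(1+y^2)(r^2-p/3)\le2r^2+2p^2-2p/3.$$

Therefore

$$1<r^2+2p^2+\tfrac43p\le\tfrac13(1+2p+7p^2)<1,$$

which is a contradiction.

*Proof of (b).* Each $\zeta$ carries at most two critical points. With $x=m^\top\zeta$, equation (25) implies

$$(M-\lambda I)\zeta=Me+\lambda_mm,\qquad \zeta^\top\zeta=1,\qquad (\lambda_m-k\cos\beta_0)^2(1-x^2)=k^2\kappa^2x^2.$$

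Suppose that $x$ takes infinitely many values on the complex solutions of this system. By F3 there are solutions with $|x|\to\infty$. Along a subsequence, $\lambda_m$ tends to one of the nonreal numbers $\lambda_\infty=k(\cos\beta_0\pm i\kappa)$.

Since $(M-\lambda I)\zeta$ is bounded and $\zeta$ is not, we may assume that $\lambda$ tends to an eigenvalue $\lambda_0$ of $M$. Let $\mathsf P$ be its spectral projector. Then $(I-\mathsf P)\zeta$ is bounded, so $\mathsf Pm\ne0$ and $\zeta^\top\mathsf P\zeta$ is bounded. Squaring the identity $(\lambda_0-\lambda)\mathsf P\zeta=\mathsf P(\lambda_0e+\lambda_mm)$ and passing to the limit gives

$$\lambda_0^2|\mathsf Pe|^2+2\lambda_0\lambda_\infty\,e^\top\mathsf Pm+\lambda_\infty^2|\mathsf Pm|^2=0.$$

This real quadratic has a nonreal root. Hence $\mathsf Pe$ and $\mathsf Pm$ are independent, $\lambda_0$ is a multiple eigenvalue, and $k=|\lambda_\infty|=\lambda_0|\mathsf Pe|/|\mathsf Pm|$. This singles out at most one $k$.

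For every other $k$, the pair $(x,\lambda_m)$ takes finitely many values. If there were infinitely many critical points, analyticity would make (25) hold on a whole circle $m^\top\zeta=x$, with $|x|<1$ and $\lambda_m$ fixed. Then $J_0$ would be constant on that circle. Its second and first harmonics give

$$\Pi_mM\Pi_m=\lambda_1\Pi_m\quad(\lambda_1>0),\qquad \Pi_mM(xm-e)=0.$$

Projecting (25) on $m^\perp$ gives $\lambda=\lambda_1$. Thus $(M-\lambda_1I)\zeta$ is constant on the circle, and $M\Pi_m=\lambda_1\Pi_m$. But then $\Pi_mM(xm-e)=-\lambda_1\Pi_me\ne0$, which is a contradiction. ∎

## Appendix F: Proof of Theorem 3

Take $M=\bar M$ in (12), and let $k$ be nonexceptional in Lemma 4(b). Let $X_i$ be the critical points of $J$, and put $Y_i=(H(X_i)+k\Pi_m)^{1/2}$.

The Jacobian $\mathcal A_i$ of (13) at $(X_i,Y_i)$ is block triangular, with first diagonal block $-Y_i^{-1}\operatorname{Hess}J(X_i)$. If $X_i\ne I$, it has a positive eigenvalue by Lemma 4(a). Choose $b>0$ below this eigenvalue such that $\mathcal A_i-bI$ is hyperbolic. Lyapunov forms on its unstable and stable subspaces give a form $\mathcal Q$, positive somewhere, for which $\mathcal Q(\xi,(\mathcal A_i-bI)\xi)$ is positive definite. Thus (14) holds on a fixed ball about $(X_i,Y_i)$ for all large $T$.

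By Lemma 3(b) and (c), it suffices to show that every solution eventually remains in a prescribed neighborhood of one pair $(X_i,Y_i)$. By Lemma 3(a), solutions obey (13) with $M=\bar M$, up to an error that is arbitrarily small when $T$ is large and then $\varepsilon$ is small. The bounds (11) do not depend on $T$.

Surround the $X_i$ by disjoint balls of radius $\rho_1$, and by concentric small balls of radius $\rho_2<\rho_1/2$. For a sufficiently small error, $J$ decreases at a uniform rate outside the small balls. Hence these are visited at arbitrarily late times.

Passing from radius $\rho_1/2$ to radius $\rho_1$ lowers $J$ by at least some $b_0>0$ that is independent of $\rho_2$. Choose $\rho_2$ so that $J$ varies by less than $b_0/2$ on each small ball. If a solution visits a small ball and then leaves the surrounding large one, the next small ball that it visits has a strictly lower critical value. This can happen only finitely often. Thus $X$ eventually stays within $\rho_1$ of one $X_i$.

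From then on, $\tilde Y=Y-Y_i$ satisfies $\tilde Y'=-Y\tilde Y-\tilde YY_i+O(\rho_1)$. Hence $\|\tilde Y\|=O(\rho_1)$ eventually. Taking $\rho_1$ small completes the proof. ∎

## Appendix G: Proof of Theorem 4

*Flights.* Given $\Sigma>0$, let $\dot v$ be the trigonometric polynomial whose steady response through $\Lambda$ is $\sqrt2\,\Sigma^{1/2}(\cos t,\sin t,\cos2t)^\top$. It has zero mean and linearly independent components. The flight is therefore periodic, satisfies Assumption 1, and has $\bar M=ee^\top+\Sigma$.

Below we establish strict inequalities for rank-one matrices $\Sigma\le\sigma^2I$. They persist when $\Sigma$ is replaced by $(1-b)\Sigma+b\sigma^2I$ with $b>0$ small.

*Barriers.* Initialize as in Theorem 2, or in a sufficiently small neighborhood of such a state, with $\alpha(0)<k^{-1/4}/2$. Step 1 of Appendix D applies. By (21), $\alpha\le k^{-1/4}$ persists, and the unwrapped twist satisfies

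$$\phi'=-\Psi_\phi/\delta+O(T^{-1}+k^{-1/4})+O(\varepsilon),$$

where $\Psi$ is computed with $\bar M$. For large $T$, large $k$ and small $\varepsilon$, a given level with $\Psi_\phi<0$ cannot be crossed downward. Likewise, a given level with $\Psi_\phi>0$ cannot be crossed upward. We use the notation of Step 2 of Appendix D.

(a) Take $\Sigma=\sigma^2\mathbf t(0)\mathbf t(0)^\top$. Then

$$\Psi_\phi=\kappa^2\sin\phi\,\big[\kappa^2(1-\cos\phi)+\sigma^2\cos\phi\big].$$

If $\sigma^2>2\kappa^2$, this is negative just below $\pi$ and positive just above $\pi$. The twist is trapped near $\pi$.

(b) Choose $\phi_1\in(\vartheta^\star,\vartheta)$. Take $\Sigma=\sigma^2\xi\xi^\top$, where $\xi$ is the unit vector along $\mathbf t(\phi_1)-\mathbf t(\phi_1/2)$. Equality then holds in (22) at $\phi_1$, so $\Psi_\phi(\phi_1)<0$.

Suppose that the solutions from $X(0)=\exp(sm^\times)$ converge for all $s\in[0,\vartheta]$. The limit of the unwrapped twist lies in $2\pi\mathbb Z$. It is locally constant in $s$, by Lemma 3(b) and continuous dependence. It equals $0$ at $s=0$ and is at least $\phi_1$ at $s=\vartheta$, which is impossible.

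(c) Use the same $\Sigma$ with $\phi_1=\vartheta$. Since $\sigma^2\ge8\kappa^2$, equality in (22) again gives $\Psi_\phi(\vartheta)<0$. The vector $\xi$ is orthogonal to $\mathbf t(3\vartheta/4)$, so $\Sigma d=0$ at $\phi=3\vartheta/2$. Hence $\Psi_\phi(3\vartheta/2)>0$, and the twist is trapped in $[\vartheta,3\vartheta/2]$.

(d) For small $\varrho>0$, take

$$\dot v=\big(\varrho^{-1}e-\tfrac12m\times e\big)\sin t+\varrho\,\Pi_em\,\cos t.$$

This flight satisfies Assumption 1. Substitute $X=\exp(\varrho\lambda^\times)$ and $\tilde x=\varrho x$ in the error equations of (5), and divide the output errors and innovations by $\varrho$. The resulting periodic system in $(x,\lambda,P)$ extends smoothly to $\varrho=0$. There it reads

$$\dot x=A_0x+b_2\Phi(\lambda)\sin t-(\delta_1,\delta_2),\qquad \dot\lambda=\delta_3,\qquad \Phi(\lambda)=\tfrac12(\lambda\times e)^\top\big((\lambda-m)\times e\big).$$

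Its output error is $(b_1^\top x,\ m\times\lambda)$, and the variable block of $\mathsf A$ is $-\nabla\Phi(\lambda)^\top\sin t$, where $\nabla\Phi$ is the Euclidean gradient.

The point $(x,\lambda)=(0,m)$ is at rest for every $P$. Since $m^\top\nabla\Phi(m)=\kappa^2/2\ne0$, the pair $(\mathsf A,\mathsf C)$ at this point is observable. Fact F2 supplies a periodic $P$ with exponentially stable closed-loop matrix $\mathsf A_c=\mathsf A-P\mathsf C^\top Q^{-1}\mathsf C$.

In the variables $(x,m-\lambda)$ and $P$, the linearization about this periodic solution is block triangular. Its diagonal blocks are $\mathsf A_c$ and $\tilde P\mapsto\mathsf A_c\tilde P+\tilde P\mathsf A_c^\top$, so the solution is exponentially stable. By the implicit function theorem applied to the period map, it persists and remains exponentially stable for small $\varrho>0$. Along it $\lambda=m+O(\varrho)$, so $X(t)\ne I$ for all $t$. ∎
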